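# How many phase and anti-phase windows fit in a network of excitatory-inhibitory units

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic model of Zankoc, Fanelli, Ginelli and Livi, two coupled patches synchronize in anti-phase at low frequency and in phase at high frequency. We determine how many such windows two nodes of any undirected network can display, within the linear noise approximation. Let the gain be $r\ge5$, and let the coupling be at most $1-\varepsilon$ times its critical value. As $r+\log(1/\varepsilon)\to\infty$, the largest number of alternating windows reaching a fixed coherence $c\in(0,1)$ is
$$\alpha(c)(1-\sqrt\varepsilon)\,r+\beta(c)\log(1/\varepsilon)+o\big(r+\log(1/\varepsilon)\big),$$
with explicit $\alpha$ and $\beta$. The bound does not depend on the size of the network. Unweighted graphs attain it, and they can display any prescribed sequence of phases and anti-phases of the same asymptotic length. Directed chains obey no such bound.

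---

Populations of neurons may keep several messages apart by assigning them to different frequency bands [1]. Such rhythms do not require a limit cycle, because demographic noise sustains quasi-cycles around a stable equilibrium [2]. Quasi-cycles on different patches can synchronize, and the complex coherence function measures their correlation and phase lag at each frequency [3,4].

Zankoc, Fanelli, Ginelli and Livi [5] found that two excitatory-inhibitory patches synchronize in two distinct windows. The lag is exactly $\pi$ in one and exactly $0$ in the other, and the coherence vanishes on a frontier between them. They saw the same two windows on a ring of four nodes, and suggested that such motifs could serve to process information. Later work on this model treats amplification along directed chains [6] and the effect of a third species [7]. To our knowledge, the possible number of windows has not been determined.

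This Letter gives that number with sharp leading constants. One might expect it to grow with the network, since each node adds a mode. On undirected networks it is instead limited by the gain and by the distance from the instability. We first reduce the coherence to a function of the Laplacian, then state the result, and finally turn to directed couplings. The main theorem is proved in the appendices.

**Coherence between two patches of a network.** Let $L$ be the Laplacian (degree minus adjacency) of a finite connected simple graph, and let $\lambda_{\max}$ be its largest eigenvalue. The concentrations of excitators and inhibitors in [5] follow, at infinite volume,
$$\dot x=-x+f\big(-r(y-\tfrac12)-DL(x-y)\big),\qquad \dot y=-y+f\big(r(x-\tfrac12)-DL(x-y)\big).$$
Here $f(s)=1/(1+e^{-s})$ acts node by node, $r$ is the gain and $D>0$ is the coupling. Put
$$a=r/4,\qquad b=aD/2,\qquad \Lambda=(1+a^2)/b .$$
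The uniform state $x=y=\frac12$ is linearly stable below a coupling $D_c$, and the formula for $D_c$ in [5] reads $D/D_c=\lambda_{\max}/\Lambda$.

As in [5], we work in the linear noise approximation. Fluctuations then obey the linearized equations, driven by independent unit white noises. On a Laplacian mode with eigenvalue $\lambda$ the Jacobian is
$$\begin{pmatrix}-1-D\lambda/4&-(a-D\lambda/4)\\ a-D\lambda/4&-1+D\lambda/4\end{pmatrix}.$$
Fourier transformation shows that the spectral density matrix of the excitators is $P(\omega)=p(\omega,L)$, where
$$p(\omega,\lambda)=\frac{F(\omega,\lambda)}{b^2|z(\omega)-\lambda|^2},\qquad z(\omega)=\Lambda+\frac{2i\omega-\omega^2}{b},\tag{1}$$
$$F(\omega,\lambda)=\omega^2+(1-D\lambda/4)^2+(a-D\lambda/4)^2 .$$
Label any two distinct nodes $1$ and $2$. Their coherence
$$C(\omega)=P_{12}(\omega)\big/\sqrt{P_{11}(\omega)P_{22}(\omega)}$$
is real. It is positive for in-phase and negative for anti-phase synchronization.

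**The number of synchronization windows.** Fix $0<c<1$. A network is *admissible* if $D\le(1-\varepsilon)D_c$. It *displays* the word $s\in\{\pm1\}^N$ at frequencies $0\le\omega_1<\dots<\omega_N$ if
$$s_k\,C(\omega_k)\ge c\qquad(k=1,\dots,N).$$
For given $r$ and $\varepsilon$ we define two numbers.

- $N_{\rm alt}$ is the greatest length of an alternating word displayed by an admissible network, with any coupling and at any frequencies. It counts windows separated by frontiers.
- $N_{\rm word}$ is the greatest $N$ for which one coupling and one list of frequencies allow each of the $2^N$ words to be displayed by some admissible network. It counts the bits that the wiring can store, and is a fat-shattering dimension in the sense of [8].

Clearly $N_{\rm word}\le N_{\rm alt}$. Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus.

**Theorem.** *Fix $0<c<1$ and set*
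$$\alpha(c)=\frac{\operatorname{arcsech}c}{4\pi},\qquad \beta(c)=\frac{K(\sqrt{1-c^2})}{\pi K(c)} .$$
*Uniformly in $r\ge5$ and $0<\varepsilon<1$, as $\Theta=r+\log(1/\varepsilon)\to\infty$, both $N_{\rm alt}$ and $N_{\rm word}$ equal*
$$\alpha(c)(1-\sqrt\varepsilon)\,r+\beta(c)\log(1/\varepsilon)+o(\Theta).\tag{2}$$
*The upper bound also holds for symmetric nonnegative edge weights.*

The restriction on $r$ keeps $F$ away from zero. At $r=4$ it vanishes at $\omega=0$, $\lambda=\Lambda$.

The two terms have a simple interpretation. Oscillatory modes give lines of unit half-width in a band of length about $(1-\sqrt\varepsilon)r/4$. An ideal comb of equal Lorentzian lines, with spacing $\ell$ and alternating parity, has coherence $\cos(\pi\omega/\ell)/\cosh(\pi/\ell)$. This accounts for the first term. Near threshold there are also overdamped modes. Placing their decay rates in geometric progression gives a second comb, now in $\log\omega$, which accounts for the second term. The theorem says that no spectrum improves on these combs at leading order, and that unweighted graphs reach this limit.

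At $c=0.9$, the leading cost of one more window is about $27$ units of gain when $\varepsilon$ is small, or a reduction of $\varepsilon$ by a factor of about $76$.

The upper bound (Appendix A) combines de la Vallée Poussin's alternation argument with relative rational approximation of the kind developed by Bernstein and Zolotarev [9,10]. Zolotarev's functions have recently been used for a different extremal problem, the fitting of $1/|\omega|$ spectra by passive networks [11]. The lower bound (Appendices B and C) requires spectral design. Prescribed Laplacian spectra are available for weighted graphs [12], but we need unit weights and control of the eigenvectors at two single nodes. We borrow the idea of mediator nodes from perturbation gadgets [13], and that of tuning by pendant trees from Shearer [14].

**Directed couplings.** It is anticipated in [5] that asymmetric couplings leave the conclusions unchanged. They do change the number of windows, through the amplification mechanism of [6].

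**Proposition.** *Let $r\ge5$, $0<\varepsilon<\frac12$ and $0<c<1$. On a long enough directed chain with $D=(1-\varepsilon)D_c$, the real part of the coherence of two suitable nodes displays an alternating word of any given length.*

*Proof.* Let node $j$ receive input from node $j-1$ only. The Laplacian is triangular with eigenvalues $0$ and $1$, so $\Lambda=1/(1-\varepsilon)\in(1,2)$. Denote by $\tilde x_j$ and $\tilde u_j$ the Fourier transforms of the fluctuations of $x_j$ and $x_j-y_j$. The linearized equations give
$$\tilde u_j=\frac{\tilde u_{j-1}}{1-\bar z}+\text{noise},\qquad \tilde x_j=\frac{D(1-a-i\omega)}{4b(\bar z-1)}\,\tilde u_{j-1}+\text{noise}.$$
The noise terms are local to node $j$, and their spectra do not depend on $j$.

On an interval of small frequencies we have $|1-z|<1$, so the spectrum of $u_j$ diverges as $j\to\infty$. The coherence of $x_{j+m}$ with $x_j$ therefore tends to $e^{im\arg(1-z(\omega))}$. The argument is continuous and nonconstant. For large $m$ this limit takes the values $1$ and $-1$ alternately as often as desired. Now take $j$ large. ∎

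In summary, Eq. (2) shows how far the two-window motif of [5] can be extended on undirected networks. At leading order, storing an arbitrary word costs no more than displaying an alternating one. All of this concerns the linear noise approximation, in which the volume tends to infinity on a fixed network. Our networks are large, and we have not estimated the volume needed to observe all their windows.

## Appendix A: The upper bound on undirected networks

We use standard identities for theta constants and Jacobi functions [15]. Let
$$\chi(\ell)=\theta_4(e^{-\ell})^2/\theta_3(e^{-\ell})^2$$
be the complementary modulus belonging to the nome $e^{-\ell}$. It increases from $0$ to $1$, and $\chi(1/\beta(c))=c$.

### Counting zeros

**Lemma 1.** *Let $\mathcal U$ be a real linear space of continuous functions on an interval $I\subset[0,\infty)$, whose nonzero members have fewer than $d$ zeros in $I$. Suppose that for each $\lambda\in[0,(1-\varepsilon)\Lambda]$ some $u_\lambda\in\mathcal U$ satisfies $|u_\lambda(\omega)/p(\omega,\lambda)-1|<c$ on $I$. Then any alternating word displayed within $I$ by an admissible network has length at most $d$.*

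*Proof.* Let $\phi_n$ be orthonormal eigenvectors of $L$, with eigenvalues $\lambda_n$, and set $u=\sum_n\phi_n(1)\phi_n(2)u_{\lambda_n}$. At a frequency where $|C|\ge c$, the Cauchy–Schwarz inequality gives
$$|u-P_{12}|<c\sum_n|\phi_n(1)\phi_n(2)|\,p(\omega,\lambda_n)\le c\sqrt{P_{11}P_{22}}\le|P_{12}| .$$
So $u$ has the sign of $P_{12}$ there. An alternating word of length $N$ thus forces $N-1$ zeros of $u$. ∎

Put $\rho=b(\Lambda-\lambda)\in[\varepsilon(1+a^2),1+a^2]$. The denominator in (1) factors as
$$(\rho-\omega^2)^2+4\omega^2=(\omega^2+y_1^2)(\omega^2+y_2^2)=|\omega-\zeta_1|^2|\omega-\zeta_2|^2,$$
where $y_{1,2}=1\mp\sqrt{1-\rho}$ and $\zeta_j=iy_j$. There are two cases.

- If $\rho\ge1$, then $\zeta_{1,2}=\pm\nu+i$ with $\nu\ge0$ and $\sqrt\varepsilon a-1\le\nu\le a$.
- If $\rho<1$, then $y_1\in[\varepsilon/2,1]$ and $y_2\in[1,2]$.

We obtain $u_\lambda$ by multiplying $p$ by two factors close to $1$. They cancel these poles and replace them by poles independent of $\lambda$.

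The first kind of factor uses a Blaschke product $B(\omega)=\prod_{j=1}^n(\omega-w_j)/(\omega-\bar w_j)$ with $\operatorname{Im}w_j>0$. Write $\Pi(\omega)=\prod_j|\omega-w_j|^2$. For real $\omega$ and $\operatorname{Im}\zeta>0$, the function
$$\frac{|B(\omega)-B(\zeta)|^2}{1+|B(\zeta)|^2}\tag{A1}$$
equals $|\omega-\zeta|^2/\Pi(\omega)$ times a real polynomial of degree at most $2n-2$. Since $|B(\omega)|=1$, it differs from $1$ by at most $2|B(\zeta)|/(1+|B(\zeta)|^2)$.

The second kind uses the Chebyshev polynomial $\mathcal T_m$. It is bounded by $1$ on $[-1,1]$, and for complex $X$
$$|\mathcal T_m(X)|\ge\sinh\Big(m\operatorname{arccosh}\tfrac{|X-1|+|X+1|}{2}\Big).\tag{A2}$$

Fix $0<c_0<c$, and $\delta>0$ with $(1+c_0)(1+\delta)^2<1+c$. The hypothesis of Lemma 1 on $u_\lambda/p$ holds if factors of the first kind are within $c_0$ of $1$, and those of the second kind are within $\delta$.

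### Frequencies $\omega\ge1$

For a pole with $\operatorname{Re}\zeta\le0$, use the factor
$$\big|1-\mathcal T_m(1-2/\omega)/\mathcal T_m(1-2/\zeta)\big|^2 .$$
It equals $|\omega-\zeta|^2\omega^{-2m}$ times a real polynomial of degree at most $2m-2$. Since $|\zeta|\le a+2$, the point $X=1-2/\zeta$ has $|X+1|\ge2$ and $|X-1|\ge2/(a+2)$. By (A2), $m=O(\sqrt a)$ suffices.

For the remaining pole $\zeta=\nu+i$, use (A1). Let $\tau=\operatorname{arcsech}c_0$ and $h<2\pi/\tau$. Take $w_j=t_j+iY$ with $Y=a^{1/3}$, where the $t_j$ have spacing $h$ and fill $[\sqrt\varepsilon a-1-a^{2/3},\,a+a^{2/3}]$. Then
$$-\log|B(\nu+i)|=\sum_j\operatorname{artanh}\frac{2Y}{(\nu-t_j)^2+Y^2+1}\ge\frac{2\pi}{h}-O(a^{-1/3}),$$
by comparison of the sum with an integral. For large $a$ this exceeds $\tau$, so (A1) is within $\operatorname{sech}\tau=c_0$ of $1$. For bounded $a$, a single product built in the same way over a larger interval serves.

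Every $u_\lambda$ is now a real polynomial of degree at most $2n+4m-2$, divided by $\Pi(\omega)\omega^{4m}$. Lemma 1 bounds the length of an alternating word in $[1,\infty)$ by
$$2n+4m=\frac2h(1-\sqrt\varepsilon)\,a+O(a^{2/3}).\tag{A3}$$

### Frequencies $\omega\le1$

For a factor $\omega^2+y^2$ with $\operatorname{Re}y\ge1$, use
$$1-\mathcal T_m(1-2\omega^2)/\mathcal T_m(1+2y^2).$$
The argument of $\operatorname{arccosh}$ in (A2) is $|y|^2+|y-i||y+i|\ge2$, so $m=O(1)$ suffices. Conjugate values of $y$ give a real product.

For $y_1\in[\varepsilon/2,1]$, use (A1) with zeros $ie^{-j\ell}$, where $\chi(\ell)<c_0$. If all $j\in\mathbb Z$ were included, $|B(ie^t)|$ would be $\prod_j|\tanh\frac{t+j\ell}{2}|$. This function is even, $\ell$-periodic and log-concave between its zeros. Its maximum is therefore
$$Z=\prod_{j\ge1}\tanh^2\frac{(2j-1)\ell}{4}=\frac{\theta_4(e^{-\ell/2})}{\theta_3(e^{-\ell/2})}.$$
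Landen's transformation gives $2Z/(1+Z^2)=\chi(\ell)<c_0$.

Keep only the indices $-J\le j\le\ell^{-1}\log(2/\varepsilon)+J$. For a large constant $J$, the omitted factors have product arbitrarily close to $1$, uniformly for $e^t\in[\varepsilon/2,1]$. So (A1) is within $c_0$ of $1$. It is even in $\omega$, because $B(iy_1)$ is real and $B(-\omega)=\overline{B(\omega)}$.

Every $u_\lambda$ is thus a polynomial in $\omega^2$ of degree at most $n+2m-1$, divided by $\Pi(\omega)$. Lemma 1 bounds the length of an alternating word in $[0,1]$ by
$$n+2m=\ell^{-1}\log(1/\varepsilon)+O(1).\tag{A4}$$

Add (A3) and (A4). Then let $c_0\uparrow c$, with $h$ and $\ell$ approaching their allowed limits. This proves the upper bound in (2). We used only that $L$ is real symmetric with spectrum in $[0,(1-\varepsilon)\Lambda]$, so weighted networks are included.

## Appendix B: Spectral weights and their realization by graphs

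### Weights for an arbitrary word

**Lemma 2.** *Let $W$ be an $n\times n$ matrix of one of the forms*
$$W_{kl}=\frac1{1+\ell^2(k-l)^2}\quad\text{with }0<c'<\operatorname{sech}(\pi/\ell),$$
$$W_{kl}=\operatorname{sech}(\ell(k-l))\quad\text{with }0<c'<\chi(\ell).$$
*There is $\sigma>0$, independent of $n$, such that every $s\in\{\pm1\}^n$ admits weights $m_l\ge0$ with $\sum_l m_l\le n/\sigma$ and*
$$s_k\sum_lW_{kl}s_lm_l\ge c'\sum_lW_{kl}m_l+1\qquad\text{for all }k.$$

*Proof.* The Toeplitz symbols on $0\le\theta\le2\pi$ are, respectively,
$$\frac{\pi\cosh((\pi-\theta)/\ell)}{\ell\sinh(\pi/\ell)}\qquad\text{and}\qquad\frac{2K}{\pi}\operatorname{dn}\frac{K\theta}{\pi},$$
the latter with nome $e^{-\ell}$. Their ratios of minimum to maximum are $\operatorname{sech}(\pi/\ell)$ and $\chi(\ell)$. The eigenvalues of $W$ lie in the range of its symbol. Hence
$$W'=\operatorname{diag}(s)\,W\operatorname{diag}(s)-c'W\succeq\sigma I$$
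for some $\sigma>0$ independent of $n$ and $s$.

Minimize $\frac12m^TW'm-\sum_lm_l$ over $m\ge0$. The minimizer satisfies $(W'm)_k\ge1$ for every $k$. It also satisfies $\sum_lm_l=m^TW'm\ge\sigma(\sum_lm_l)^2/n$. ∎

### Modules

A *module* is a finite connected simple graph with marked nodes, the first two of which are called *ports*. Its operator $H$ is its Laplacian with $1$ added to the diagonal entry of each port. This accounts for the edge by which the port will be attached.

**Lemma 3.** *Let $M$ be a real symmetric $n\times n$ matrix with $n\ge2$ and $\|M\|\le\frac12$. Let $\eta>0$, let $T$ be large enough in terms of $n$, and let $\lambda_*\ge T^{3/2}$. There is a module with $n$ marked nodes and the following properties, where implied constants depend only on $n$.*

*(i) For complex $|x|\le T/4$, the Schur complement of $\lambda_*+x-H$ onto the marked nodes is $x-M+E(x)$, with $\|E(x)\|\le\eta+O(T^{-3/4})|x|$.*

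*(ii) Every eigenvalue of $H$ lies in $[0,2]$, or lies within $O(T^{3/4})$ of $\lambda_*-T$, or equals $\lambda_*+x$ with*
$$\operatorname{dist}(x,\operatorname{spec}M)\le\eta+O(T^{-3/4})|x|.$$

*Proof.* We build a core graph and attach $l_v$ leaves to each core node $v$. Eliminating the leaves from $z-H$ gives a matrix $S(z)$. Its off-diagonal part is the adjacency matrix of the core, and its diagonal is
$$t_v(z)=z-d_v-\frac{l_vz}{z-1}.$$
Here $d_v$ is the core degree, plus one at a port. By choosing $l_v$ we can move $t_v:=t_v(\lambda_*)$ along an arithmetic progression of step less than $2$. We will have $d_v=O(T^{5/4})$ and $t_v=O(T)$, so $l_v=\lambda_*-O(T^{5/4})$ is positive.

Start with a clique on the marked nodes. Give each pair $u,v$ an additional $\lceil(1+M_{uv})T\rceil$ common neighbours, each with the *target*
$$\lceil(1+M_{uv})T\rceil/(1+M_{uv})\in[T,T+2].$$
Give the marked node $u$ the target $-M_{uu}+\sum_{v\ne u}(1+M_{uv})$. If every diagonal entry of $S(\lambda_*)$ equalled its target, eliminating the common neighbours would give exactly $-M$.

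To tune a node $v$ to its target $\tau$, give it $k=\lceil3T^{5/4}\rceil$ children with a common target $\tau'\in[T,T+T^{3/4}]$. As $\tau'$ varies, $k/\tau'$ sweeps an interval longer than $2$. We can therefore choose $l_v$ and $\tau'$ with
$$t_v-k/\tau'=\tau .$$
Repeat this for the children. In the last generation, choose $t_v$ within $1$ of its target. When the trees are eliminated from the bottom, each generation multiplies the error by at most $k/(T-1)^2<\frac12$. With enough generations, $\|E(0)\|\le\eta$.

By construction, $t_v=O(T^{1/4})$ at marked nodes and $t_v=T+O(T^{3/4})$ elsewhere. The core is the union of a graph with $O(T)$ edges and a forest of degree $O(T^{5/4})$. Its adjacency matrix thus has norm $O(T^{5/8})$. For $\operatorname{Re}(\lambda_*+x)\ge\lambda_*/2$ we have
$$t_v(\lambda_*+x)=t_v+x\big(1+O(1/\lambda_*)\big).$$
For $|x|\le T/4$, the inverse of the unmarked block of $S$ is therefore $O(1/T)$, and it differs from its value at $x=0$ by $O(|x|/T^2)$. Multiplying by the squared adjacency norm proves (i).

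For real $2<z\le\lambda_*/2$, all $t_v(z)$ are below $-\lambda_*/3$, so $S(z)$ is invertible. For real $z=\lambda_*+x\ge\lambda_*/2$, singularity of $S(z)$ requires $t_v(z)=O(T^{5/8})$ at some node. Then $x=-T+O(T^{3/4})$ or $x=O(T^{5/8})$. In the latter case (i) gives $\operatorname{dist}(x,\operatorname{spec}M)\le\|E(x)\|$. Since $H\succeq0$, this proves (ii). ∎

We apply the lemma as follows. Take levels $x_l\in(-\frac12,\frac12)$, vectors $v_l=(1,s_l)^T$, and masses $\mu_l\ge0$ with $\sum_l\mu_l\le\frac12$. Put $U=I-\sum_l\mu_lv_lv_l^T\succeq0$. There is a matrix $M$ for which the port block of $(x-M)^{-1}$ is
$$R^0(x)=\sum_l\frac{\mu_lv_lv_l^T}{x-x_l}+\frac{U}{x+\frac12}.\tag{B1}$$
Indeed, the rows $\sqrt{\mu_l}\,v_l^T$, followed by those of $U^{1/2}$, form two orthonormal columns. Complete them to an orthogonal matrix $V$, and take $M=V^T\operatorname{diag}(x_1,x_2,\dots,-\frac12,-\frac12)V$.

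Let $Q^0$ be the port block of $|x-M|^{-2}$, and let $R$ be that of $(\lambda_*+x-H)^{-1}$. If $\|E(x)\|\le\frac12\operatorname{dist}(x,\operatorname{spec}M)$, the resolvent identity gives
$$\|R-R^0\|\le2\|E(x)\|\operatorname{tr}Q^0.\tag{B2}$$

## Appendix C: Writing a word on an unweighted network

Fix $c<c'<c''<1$, and set $\ell_1=\pi/\operatorname{arcsech}c''$ and $\ell_2=1/\beta(c'')$. Let $\sigma$ serve in Lemma 2 for the first kernel with $\ell_1$ and for the second with $\ell_2$.

We choose, in this order, a small $\delta$, a small $\vartheta$ and a large integer $n_0$. Then we let $\Theta\to\infty$. The symbols $O$ and $o$ refer to this last limit, whereas $C_0$ denotes constants depending only on $c'$ and $c''$.

Choose $D$ so that $\Lambda=\vartheta\Theta$. We may assume $\varepsilon\le1-2\delta$, since otherwise the main terms of (2) are at most $C_0\delta\Theta$. All modules below come from (B1), have a bounded number of marked nodes, and use $\eta=\varepsilon/\Lambda$. Each level receives one test frequency, and carries the letter of the word assigned to that frequency.

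### The construction

*Fast modules.* These are used only if $r\ge\delta\Theta$. Take one module for each integer $\lambda_*\in[\delta\Lambda,(1-\varepsilon-\delta)\Lambda]$ at distance at least $\delta\sqrt\Lambda$ from $\sqrt\Lambda\,\mathbb Z$. Choose $T\in[\sqrt\Lambda,2\sqrt\Lambda)$ so that $\lambda_*-T\in\sqrt\Lambda\,\mathbb Z$.

At the positive frequency where $\operatorname{Re}z=\lambda_*$, the imaginary part of $z$ is
$$\gamma=2\Lambda\sqrt{\frac{1-\lambda_*/\Lambda}{1+a^2}}\in\big[\vartheta\sqrt\delta,\ 8\vartheta/\delta\big].$$
Place $n=\lfloor(1-2\delta)/(\ell_1\gamma)\rfloor$ levels $x_l$, with spacing $\ell_1\gamma$, in $[-\frac12+\delta,\frac12-\delta]$. Give them masses $\mu_l=\sigma m_l/(2n)$, where the $m_l$ come from the first kernel of Lemma 2. The test frequency of $x_k$ is defined by $\operatorname{Re}z(\omega)=\lambda_*+x_k$. There $\operatorname{Im}z=(1+o(1))\gamma$.

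*Slow modules.* Consider the numbers $y_j=\Lambda^{-3}e^{-j\ell_2}$, $j\ge0$, that satisfy $y_j\ge4\varepsilon\Lambda$. Group them into complete blocks of $n_0$ consecutive indices, leaving $\lceil\delta n_0\rceil$ indices unused between blocks.

Each block gives a module with $\lambda_*=\Lambda$, $T=\sqrt\Lambda$, levels $x_j=-y_j$ and masses $\mu_j=m_jy_j/\Lambda$. Here the $m_j$ come from the second kernel of Lemma 2. The test frequency of $x_k$ is $by_k/2$. Since $b=O(\Lambda)$, we have $z-\Lambda=iy_k(1+o(1))$ there. The number of slow modules is at most $C_0\Lambda/(\vartheta n_0)$, which we make smaller than $\delta\Lambda$.

*Assembly.* Add two nodes, $1$ and $2$. Join node $1$ to the first port of every module and node $2$ to the second. Then attach leaves to both nodes until their degrees equal
$$\kappa=\lfloor(1-\varepsilon-\delta/2)\Lambda\rfloor ,$$
which is at least the number of modules. Each of these leaves will be treated as a module with one port and $H=1$. Provided there is at least one level, the graph is connected and simple.

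*The count.* Neither $D$ nor the test frequencies depend on the word. The test frequencies are distinct. To count the fast ones, compare $\sum_{\lambda_*}1/(\ell_1\gamma)$ with
$$\frac a{\ell_1}\int_\delta^{1-\varepsilon-\delta}\frac{dt}{2\sqrt{1-t}} .$$
Including the slow ones, and allowing for the case $r<\delta\Theta$, the total is at least
$$\alpha(c'')(1-\sqrt\varepsilon)\,r+\beta(c'')\log(1/\varepsilon)-C_0\sqrt\delta\,\Theta-o(\Theta).\tag{C1}$$
It remains to check that the network is admissible and displays the word.

### Estimates at the test frequencies

For a module $g$, let $R_g$ and $Q_g$ be the port blocks of $(z-H_g)^{-1}$ and $|z-H_g|^{-2}$. Thus $Q_g=-\operatorname{Im}R_g/\operatorname{Im}z$. Put $\Sigma=\sum_gR_g$.

The block of $(z-L)^{-1}$ on nodes $1,2$ is $G=(z-\kappa-\Sigma)^{-1}$. Taking imaginary parts, the same block of $|z-L|^{-2}$ is
$$Q=G^*\Big(I+\sum_gQ_g\Big)G.\tag{C2}$$
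At every test point, $\delta\Lambda/3\le|z-\kappa|\le2\Lambda$.

Consider the test point of level $k$ in module $g$, and define
$$X=\sum_{l\in g}\frac{\mu_lv_lv_l^T}{|z-\lambda_*-x_l|^2},\qquad q=X_{11}=X_{22}.$$
We show that $X$ dominates the middle factor in (C2), and that $\Sigma$ is negligible in $G$.

*Fast test points.* The coefficient of $v_lv_l^T$ in $X$ is $(1+o(1))\,\sigma m_lW_{kl}/(2n\gamma^2)$. Lemma 2 gives
$$s_kX_{12}\ge(c'-o(1))\,q,\qquad q\ge\frac{\sigma\ell_1\delta}{24\,\vartheta}.\tag{C3}$$
Since $\|E\|=o(\operatorname{Im}z)$, Eq. (B2) shows that $\|Q_g-X\|\le o(q)+2\delta^{-2}$.

We bound the other modules through the distance from $z$ to their spectra, using Lemma 3(ii).

- The eigenvalues near the centre $\lambda_*'$ of another fast module are at distance at least $|\lambda_*-\lambda_*'|-1+\delta/2$.
- Its eigenvalues near a multiple of $\sqrt\Lambda$ are at distance at least $\delta\sqrt\Lambda/2$. Each multiple is used by at most $\sqrt\Lambda+1$ fast modules.
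- The interval $[0,2]$ and the spectra of all slow modules are at distance at least $\delta\Lambda/2$.

Summing inverse squared distances and inverse distances gives
$$\Big\|I+\sum_{g'}Q_{g'}-X\Big\|\le C_0\delta^{-2}+o(q),\qquad \|\Sigma\|=O(\log\Lambda).\tag{C4}$$
By (C3), the first bound is an arbitrarily small fraction of $q$ when $\vartheta$ is small.

*Slow test points.* The fast modules and the leaves have spectra at distance at least $\delta\Lambda/2$. Together they contribute $O(1)$ to $\Sigma$ and to $\sum Q_{g'}$.

For every slow module, $\|E\|=o(y_k)$, because $y_k\ge4\varepsilon\Lambda$. Hence (B2) gives $Q_{g'}=Q^0_{g'}+o(\operatorname{tr}Q^0_{g'})$. A slow level $l$ enters with coefficient
$$(1+o(1))\frac{\mu_l}{y_l^2+y_k^2}=(1+o(1))\frac{m_l\operatorname{sech}(\ell_2(k-l))}{2\Lambda y_k}.$$
Lemma 2 now gives
$$s_kX_{12}\ge(c'-o(1))\,q,\qquad q\ge\frac1{3\Lambda y_k}\ge\frac{\Lambda^2}{3}.\tag{C5}$$
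Levels in other blocks have $|k-l|>\delta n_0$ and $m_l\le n_0/\sigma$. The poles at $-\frac12$ contribute $O(\Lambda)$ in total. Therefore
$$\Big\|I+\sum_{g'}Q_{g'}-X\Big\|\le\big(C_0n_0e^{-\ell_2\delta n_0}+o(1)\big)\,q.\tag{C6}$$

Finally, $x=z-\Lambda$ satisfies $|x-x_l|\ge y_l/2$. By (B1) and (B2), each slow module has
$$\|R_{g'}\|\le C_0\Big(1+\sum_l\frac{\mu_l}{y_l}\Big)\le C_0\Big(1+\frac{n_0}{\sigma\Lambda}\Big).$$
Consequently
$$\|\Sigma\|\le C_0\Lambda/(\vartheta n_0)+O(1).\tag{C7}$$
For large $n_0$, the bound (C6) is an arbitrarily small fraction of $q$, and (C7) is an arbitrarily small fraction of $\delta\Lambda$.

### Admissibility

Let $z_0=(1-\varepsilon)\Lambda$. The spectra of the fast modules and of the leaves lie below $z_0-\delta\Lambda/2$.

If slow modules are present, then $4\varepsilon\Lambda\le\Lambda^{-3}$, and their matrices $M$ have spectrum at or below $-4\varepsilon\Lambda$. Any $x\ge-\varepsilon\Lambda$ then has $\operatorname{dist}(x,\operatorname{spec}M)\ge|x|+2\varepsilon\Lambda$. By Lemma 3(ii), the spectra of the slow modules also lie below $z_0$.

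At $x=-\varepsilon\Lambda$ we again have $|x-x_l|\ge y_l/2$ and $\|E(x)\|=o(\operatorname{dist}(x,\operatorname{spec}M))$. So (C7) holds at $z_0$ as well. Since $z_0-\kappa\ge\delta\Lambda/2$, the Schur complement $z_0-\kappa-\Sigma(z_0)$ is positive definite. Hence $z_0-L$ is positive definite, which means $D<(1-\varepsilon)D_c$.

### The coherence

By (C2)–(C7), at every test point $|z-\kappa|^2Q$ differs from $X$ by an arbitrarily small fraction of $q$. Let $e_1,e_2$ be the coordinate vectors of the two nodes. The vectors $\psi_j=|z-L|^{-1}e_j$ have Gram matrix $Q$. Their norms are therefore at least $\sqrt q/(3\Lambda)$, and $s_k$ times the cosine of their angle exceeds $(c+c')/2$.

It remains to restore the numerator $F$ in (1). As a function of real $\lambda$, $\sqrt F$ has Lipschitz constant at most $\sqrt2D/4\le\sqrt2\,a/\Lambda$. Moreover $\sqrt F\ge(a-1)/\sqrt2\ge a/(5\sqrt2)$, because $r\ge5$. With $\lambda_0=\operatorname{Re}z$, it follows that
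$$\Big|\sqrt{F(\omega,\lambda)/F(\omega,\lambda_0)}-1\Big|\le\frac{10\,|\lambda-\lambda_0|}{\Lambda}.$$
By (1), $C(\omega)$ is the cosine of the angle between the two vectors
$$\big(F(\omega,L)/F(\omega,\lambda_0)\big)^{1/2}\psi_j,\qquad j=1,2 .$$
Each differs from $\psi_j$ by at most $10/\Lambda$ in norm, a relative error of at most $30/\sqrt q$. By (C3) and (C5), this is arbitrarily small when $\vartheta$ is small and $\Theta$ is large. Thus $s_kC(\omega_k)\ge c$ at every test frequency.

Hence $N_{\rm word}$ is at least (C1). Letting $\delta\downarrow0$ and then $c''\downarrow c$ gives the lower bound in (2), and completes the proof of the Theorem. ∎
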